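# Steering game-based coalescence over multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalescence model of Ma, Du and Zheng, groups of agents meet in pairs, play the mixed equilibrium of a bimatrix game, and merge at their midpoint or at one of their two states. This paper asks how close to a target the final state can be brought by a coordinator who only chooses the pairs. The $n$ initial states are independent and uniform in $[0,1]^m$, with $m$ fixed, and the target is a fixed interior point or the initial average. For proportional power payoffs, we prove that the optimal accuracy is $\exp(-\Theta(\ln^2 n/(m\ln(1/a))))$, with absolute implied constants, where $a$ is the probability that a merger takes place at the midpoint. The impossibility half holds for every adaptive coordinator, with no computational restriction, and for all payoffs that keep the midpoint probability away from one. If the cost is instead a higher power than the profit, accuracy $\exp(-n^{\Omega(1)})$ is attainable. The method also shows that Kuperberg's sieve is optimal, up to the constant in the exponent, among adaptive sum-or-difference sieves that must produce a prescribed label.

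## I. Introduction

The outcome of a collective decision often depends on the order in which its parts are settled. This dependence has been studied for legislative agendas [1] and for coalitions that form by merging [2]. In multi-agent systems, Ma, Du and Zheng [3] proposed a model in which two groups at a time play a game that decides whether they merge, and where. They studied the time needed to form one group and left the choice of the pairs free.

It is natural to ask what this freedom is worth. Suppose that a coordinator sees all the states and selects the pairs, but cannot influence any game. How accurately can it place the final state? In particular, how nearly can it achieve average consensus?

The question resembles the balancing of $n$ random numbers by signs. There the optimal error is exponentially small [4], whereas the Karmarkar–Karp differencing method attains $\exp(-\Theta(\ln^2n))$ [5], [6]. Known barriers restrict the algorithm, which is required to be stable [7] or of low degree [8]. For efficient algorithms, error $\exp(-\ln^{3+\epsilon}n)$ is excluded under a lattice assumption [9]. None of these results applies to a computationally unrestricted coordinator.

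The closest model with random mergers is Kuperberg's sieve [10], in which two labels are replaced at random by their sum or difference. Moore, Russell and Śniady [11] proved a lower bound for adaptive sieves for graph isomorphism, using characters of the symmetric group. For Kuperberg's dihedral setting, a recent barrier [12] concerns algorithms that discard part of each label. We know of no earlier bound in that setting for sieves that use their labels without restriction.

The main contributions, for uniformly distributed initial states, are the following.

- When the midpoint probability stays above $a>0$ at short distances, we construct a protocol with error $\exp(-(1-o(1))\ln^2n/(m\ln(1/a)))$.
- When it never exceeds $a<1$, we prove that no protocol attains error $\exp(-1500\ln^2n/(m\ln(1/a)))$. Thus the players' randomization alone forces the Karmarkar–Karp scale.
- We apply these bounds to power payoffs, and obtain a lower bound of the correct exponential order for sum-or-difference sieves.

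Section II recalls the game and some tools from information theory. Section III contains the main results. Examples are given in Section IV, and Section V concludes the paper.

The following notation is used. $\mathbb P$ and $\mathbb E$ denote probability and expectation, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\mathbb F_q$ is the field with $q$ elements. Entropy $H$ and mutual information $I$ use natural logarithms. Limits are taken as $n\to\infty$ with $m$ and the payoffs fixed, and $n$ is always large. "With high probability" means with probability tending to one.

## II. Preliminaries

### A. The coalescence game

In the game $\mathbb G$ of [3], two groups at distance $\xi>0$ each cooperate or defect. Two cooperators merge at their midpoint. A lone cooperator moves to the defector and merges with it. Two defectors stay apart.

Merging earns $g(\xi)$, and moving a distance $s$ costs $f(s)$. Both functions are continuous, strictly increasing and zero at zero, and $f<g$ on $(0,\sqrt m]$. In the completely mixed equilibrium, each player cooperates with probability
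$$p(\xi)=\frac{g(\xi)-f(\xi)}{g(\xi)-f(\xi)+f(\xi/2)}.$$
Given that a merger occurs, it therefore takes place at the midpoint with probability
$$a(\xi)=\frac{p(\xi)^2}{1-(1-p(\xi))^2}=\frac{g(\xi)-f(\xi)}{g(\xi)-f(\xi)+2f(\xi/2)},\tag{1}$$
and at each of the two old states with probability $(1-a(\xi))/2$.

### B. Entropy and the leftover hash lemma

Let $X$ take values in a finite set $G$, let $Z$ be a finitely valued random variable, and let $U$ be uniform on $G$ and independent of $Z$. We use three quantities:

- the *deficiency* $D(X|Z)=\ln|G|-H(X|Z)$, written $D(X)$ when $Z$ is constant;
- the total variation distance $d(X|Z)$ between the laws of $(X,Z)$ and $(U,Z)$;
- the conditional density $r(x|z)=|G|\,\mathbb P(X=x|Z=z)$, set to $1$ if $\mathbb P(Z=z)=0$.

Deficiency is nonnegative and obeys the chain rule. Also, $D(X)$ is convex in the law of $X$, and Pinsker's inequality reads $d(X)\le\sqrt{D(X)/2}$ [13]. For $\Phi\ge0$, Gibbs' inequality gives
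$$D(X)\ge\mathbb E\ln\Phi(X)-\ln\mathbb E\,\Phi(U).\tag{2}$$
Since $D(X|Z)$ is the mean of $r\ln r-r+1\ge0$ evaluated at $(U,Z)$, we have, for $T\ge e$,
$$D(X|Z)\ge(\ln T-1)\,\mathbb P\big(r(X|Z)>T\big).\tag{3}$$

The next two lemmas are standard. They are versions of the leftover hash lemma [14] and of Fano's argument.

**Lemma 1.** Let $X\in\mathbb F_q^l$ with $l\ge2$. Let $\psi:\mathbb F_q^l\to\mathbb F_q^{l-1}$ be a uniformly random surjective linear map, independent of $(X,Z)$. Then
$$d(\psi X|Z,\psi)\le\mathbb P\big(r(X|Z)>\sqrt q\big)+\tfrac12q^{-1/4}.$$

*Proof.* Fix $Z=z$. Let $\nu$ be the conditional law of $X$ restricted to the points of mass at most $q^{1/2-l}$, and let $|\nu|$ be its total mass. Two distinct points have the same image with probability at most $q^{1-l}$. Hence
$$\mathbb E\sum_w\big(\nu(\psi^{-1}w)-|\nu|q^{1-l}\big)^2\le\sum_x\nu(x)^2\le q^{1/2-l}.$$
By the Cauchy–Schwarz inequality, $\nu$ contributes at most $\frac12q^{-1/4}$ to the distance. The rest of the law contributes at most its mass. ■

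**Lemma 2.** If $A$ takes at most $\nu$ values and $\mathbb P(V\ne V^0)\le\epsilon$, then for every $K\ge1$,
$$I(A;V)\le I(A;V^0)+\epsilon\ln(\nu K)+1/K.$$

*Proof.* Let $B$ indicate the event $V\ne V^0$. Then $I(A;V)\le I(A;V^0)+H(B)+I(A;V|V^0,B)$. The last term is at most $\epsilon\ln\nu$. Applying (2) with $\Phi(b)=K^{-b}$ gives $H(B)\le\epsilon\ln K+1/K$. ■

## III. Steering of multiple agents

Consider $n$ agents, each of which initially forms its own group. We make three assumptions.

*Assumption 1:* The initial states $x_1,\dots,x_n$ are independent and uniform in $[0,1]^m$.

*Assumption 2:* In each game, the two groups play the completely mixed equilibrium with fresh randomness.

*Assumption 3:* The target $x^*$ is either a fixed point of $(0,1)^m$ or the average $\frac1n\sum_ix_i$.

**Definition 1.** A *protocol* selects the two groups that play next, as a measurable function of the initial states, the whole history and private randomness. Its *error* is $e_n=\|x_{\rm fin}-x^*\|$, where $x_{\rm fin}$ is the state of the final group. The *optimal accuracy* $\varepsilon_n^*$ is the infimum of those $\varepsilon$ for which some protocol has $\mathbb P(e_n\le\varepsilon)\ge1/2$.

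### A. The interaction between the coordinator and the groups

The state of a group is a convex combination of its members' initial states, with weights in $\{0,1,\frac12,\frac14,\dots\}$. Thus distinct groups almost surely have distinct states. Given the initial states, only finitely many distances can arise, so the merging probability is bounded below and every protocol terminates almost surely.

A failed game changes no state. We therefore index the process by its mergers $t=1,\dots,n-1$. Given the past and the pair involved, each merger has the law described in (1). Put
$$a_{low}=\liminf_{\xi\downarrow0}a(\xi),\qquad a_{up}=\sup_{0<\xi\le\sqrt m}a(\xi).$$

### B. Steering of multiple agents: general cases

We first construct a protocol. Fix $\gamma\in(0,1/10]$ and let $\kappa=\kappa(n)$ be an integer with $2\le\kappa\le n^{\gamma/(m+1)}$. Set
$$\sigma=n^{-\gamma/m},\qquad\mu=n^{1-4\gamma},\qquad\delta=n^{-(1-2\gamma)(\kappa-1)/m}.$$
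Fix a binary merging tree with $\kappa$ leaves and depth $\lceil\log_2\kappa\rceil$. If all its mergers take place at midpoints, its leaves receive weights $w_1,\dots,w_\kappa\ge1/(2\kappa)$ with sum one. The next lemma uses a second moment argument of the kind found in [4].

**Lemma 3.** With high probability there are at least $\mu/4$ disjoint tuples $(i_1,\dots,i_\kappa)$ of distinct agents such that $\|x_{i_h}-x^*\|_\infty\le\sigma$ for all $h$ and $\|\sum_hw_hx_{i_h}-x^*\|_\infty\le\delta$.

*Proof.* First take a deterministic target $\tau$ with $\tau+[-\sigma,\sigma]^m\subset[0,1]^m$, and use only agents $1,\dots,n-1$. By Chernoff's bound, at least $n^{1-\gamma}$ of them lie in this cube, except with probability $\exp(-\Omega(n^{1-\gamma}))$. Given which agents they are, their states are independent and uniform in the cube.

Let $s=\lceil n^{1-2\gamma}\rceil$. From these agents form $\lceil(m+1)/\gamma\rceil$ disjoint blocks, each made of $\kappa$ disjoint lists of $s$ agents. Within a block, consider the $s^\kappa$ tuples that take one agent from each list.

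For such a tuple let $S=\sum_hw_h(x_{i_h}-\tau)$ and $P(u)=\mathbb P(\|S\|_\infty\le u)$. The coordinates of $S$ are independent and have symmetric log-concave densities on $[-\sigma,\sigma]$. Therefore $P(u)\ge(u/\sigma)^m$ for $u\le\sigma$. Choose $u\le\sigma$ with $P(u)=\mu s^{-\kappa}$. Since $\mu\le s$, we have $u\le\delta$. Call a tuple *good* if $\|S\|_\infty\le u$. The expected number of good tuples is $\mu$.

Of two distinct tuples, the second contains an agent that is not in the first. Given all the other states, the second is good with probability at most $(2\kappa u/\sigma)^m\le(2\kappa)^mP(u)$. At most $\kappa s^{2\kappa-1}$ ordered pairs of tuples intersect. So the number $\Gamma$ of ordered pairs of distinct intersecting good tuples satisfies
$$\mathbb E\Gamma\le\mu^2\kappa(2\kappa)^m/s\le2^mn^{-\gamma}\mu.$$
Disjoint tuples are independent, so the number of good tuples has variance at most $\mu+\mathbb E\Gamma$. With probability $1-O(n^{-\gamma})$, there are at least $\mu/2$ good tuples and $\Gamma\le\mu/4$. In that case at least $\mu/4$ good tuples are pairwise disjoint.

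The blocks are independent, so the total failure probability is $O(n^{-m-1})$, uniformly in $\tau$. This settles the case of a fixed target.

The average lies in $[1/4,3/4]^m$ with high probability. Given $x_1,\dots,x_{n-1}$, its density is at most $n^m$. Integrating the preceding bound over $\tau$ shows that the failure probability at the average is at most $o(1)+O(1/n)$. ■

**Lemma 4.** If $a(\xi)^\kappa\ge n^{6\gamma-1}$ for all $0<\xi\le2\sqrt m\,\sigma$, then some protocol has $e_n\le2\sqrt m\,\delta$ with high probability.

*Proof.* Merge each tuple of Lemma 3 along the tree, repeating every game until a merger occurs. All distances involved are at most $2\sqrt m\,\sigma$. Given the initial states, the tuples behave independently, and each has only midpoint mergers with probability at least $n^{6\gamma-1}$. With high probability we obtain $J=\lceil n^{2\gamma}/8\rceil$ groups in the cube $\mathcal C=x^*+[-\delta,\delta]^m$.

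Reserve these groups, and merge all the others into one main group. Then merge the reserved groups into the main group one at a time.

Consider the distance from the main group to $\mathcal C$. By convexity, the three outcomes of a merger multiply it by at most $0$, $\frac12$ and $1$. The first and last outcomes are equally likely, so each merger at least halves the expected distance. At the end it is at most $\sqrt m\,2^{-J}$. Since $\ln(1/\delta)=o(J)$, Markov's inequality completes the proof. ■

**Theorem 1.** Let Assumptions 1–3 hold, and let $0<\alpha<a_{low}$. Then some protocol satisfies, with high probability,
$$e_n\le\exp\Big(-\frac{\ln^2n}{m\ln(1/\alpha)}\Big).$$

*Proof.* Choose $\alpha'\in(\alpha,a_{low})$, and apply Lemma 4 with $\kappa=\lfloor(1-6\gamma)\ln n/\ln(1/\alpha')\rfloor$. Then
$$\ln(1/\delta)\sim\frac{(1-2\gamma)(1-6\gamma)\ln^2n}{m\ln(1/\alpha')},$$
which suffices when $\gamma$ is small. ■

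Our main result is a converse.

**Theorem 2.** Let Assumptions 1–3 hold, and let $a_{up}<1$. Then, uniformly over all protocols,
$$\mathbb P\Big(e_n\le\exp\Big(-\frac{1500\ln^2n}{m\ln(1/a_{up})}\Big)\Big)=O\Big(\sqrt{\frac{\ln n}{n}}\Big).$$

The proof measures how far the current states are from uniform once they are hidden among random decoys. A merger adds $O(\ln n)$ to this measure, and only to the extent that the chosen states are predictable from the others. Losing a very predictable state subtracts more. We make the measurement at a sequence of resolutions, which Lemma 1 links together. Three more lemmas are needed.

Put $K=n^3$. Let $q\ge n^{360}$ be prime, and let $G=\mathbb F_q^l$. For a random list $Y$ of fixed length at most $n$ with entries in $G$, the *masked list* is obtained by appending $K$ independent uniform entries and shuffling uniformly. Write $\mathcal D(Y)$ for the deficiency of the masked list. It is convex in the law of $Y$.

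Densities are taken with respect to the uniform law. If $Y$ has length $k$ and density $\rho$, its masked list has density
$$\varphi(v)=\operatorname{avg}_\iota\ \rho(v_{\iota(1)},\dots,v_{\iota(k)}),\tag{4}$$
where $\iota$ ranges over the injections of $\{1,\dots,k\}$ into $\{1,\dots,K+k\}$.

Call $Y$ *$M$-spread* if any $i$ of its entries have joint density at most $M^i$, where $M\ge1$. This property survives when one surjective linear map is applied to all the entries.

**Lemma 5.** If $Y$ has length $n$ and is $M$-spread, then $\mathcal D(Y)\le M/n$.

*Proof.* Jensen's inequality gives $\mathcal D(Y)\le\ln\mathbb E\varphi(U)^2$. Expand the square by (4). The term of two injections with images $S,S'$ has mean at most $M^{|S\cap S'|}$, as one sees by first integrating the coordinates in $S'\setminus S$. For fixed $S$ and uniform $S'$,
$$\mathbb E M^{|S\cap S'|}=\sum_{T\subset S}(M-1)^{|T|}\mathbb P(T\subset S')\le(1+Mn/K)^n\le e^{M/n}.\quad■$$

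Now consider a random list $(R,y,y')$ of length $k\le n$, with two distinguished entries $y,y'$. Let $o$ be a random variable with at most three values. The joint law is arbitrary. Let $W$ be the masked list of $R$, made with fresh randomness, and define
$$\epsilon=d(y|W,y',o)+d(y'|W,y,o),$$
$$\eta=\mathbb P\big(r(y|W,y',o)>\sqrt q\big)+\mathbb P\big(r(y'|W,y,o)>\sqrt q\big).$$

**Lemma 6.**

1) Let $z=\beta_oy+\beta'_oy'$, where $(\beta_o,\beta_o')\in\mathbb F_q^2\setminus\{0\}$ depends only on $o$. Then $\Delta=D(y,y'|W,o)-D(z|W,o)$ is nonnegative, and
$$\mathcal D(R,z)-\mathcal D(R,y,y')\le-\Delta+15\epsilon\ln n+3n^{-2}.$$

2) We have
$$\mathcal D(R,y)-\mathcal D(R,y,y')\le-\tfrac14\ln q\cdot\mathbb P\big(r(y'|W,y,o)>\sqrt q\big)+2n^{-2},$$
and likewise with $y$ and $y'$ exchanged.

*Proof.* Let $N=K+k$. Construct the masked list $V$ of $(R,y,y')$ by inserting $y,y'$ into $W$ at an independent uniform pair $P=(P_1,P_2)$ of distinct positions.

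1) Given $o$, the map $(y,y')\mapsto z$ has fibres of size $|G|$. Hence $\Delta\ge0$. Inserting $z$ at a random position cannot lower the entropy, so
$$\mathcal D(R,z)\le D(W)+D(z|W)\le D(W)+D(z|W,o).$$
Also $H(V)=H(W,y,y')+I(P;V)$, so
$$\mathcal D(R,y,y')=D(W)+D(y,y'|W,o)-I(o;y,y'|W)-I(P;V).$$
It remains to bound the two information terms.

By the triangle inequality, $d(y,y'|W,o)\le\epsilon$. There is therefore a uniform pair $(u,u')$, independent of $(W,o)$, that equals $(y,y')$ except with probability at most $\epsilon$. Take $P$ independent of all these variables. Lemma 2, applied to $(W,y,y')$ and $(W,u,u')$, gives
$$I(o;y,y'|W)\le\epsilon\ln(3K)+1/K.$$

Let $V^0$ be obtained by inserting $u,u'$ into $W$ at $P$. It has the law of $R$ shuffled with $K+2$ decoys. Given $V^0$ and the set of decoy positions, $P$ is a uniform ordered pair from that set. Consequently
$$I(P;V^0)\le\ln\frac{N(N-1)}{(K+2)(K+1)}\le\frac{2n}K,$$
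and Lemma 2 gives $I(P;V)\le\epsilon\ln(N^2K)+(2n+1)/K$. The two bounds sum to at most $\epsilon\ln(12K^4)+3n/K\le15\epsilon\ln n+3n^{-2}$.

2) Let $\varphi$ be the density of the masked list of $(R,y)$, and let $r$ be the conditional density of $y'$ given $(W,y,o)$. For $v\in G^N$, write $v_{-j}$ and $v_{-ij}$ for $v$ with the indicated positions removed. Define
$$\Phi(v)=\frac1N\sum_j\varphi(v_{-j})+\frac1{3KN(N-1)}\sum_{i\ne j}\sum_{\omega}\varphi(v_{-j})\,r(v_j|v_{-ij},v_i,\omega),$$
where $\omega$ ranges over the values of $o$. Integrating $v_j$ first shows that $\mathbb E\Phi(U)\le1+1/K$.

By (4), the first term of $\Phi$ is an average of nonnegative numbers over all injections of $k-1$ indices into $N$ positions. A fraction $(K+1)/N$ of these injections avoid any given $j$. So the first term is at least $(K/N)\varphi(v_{-j})$ for every $j$.

In the second term keep only $(i,j,\omega)=(P_1,P_2,o)$. Since $N\le2K$,
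$$\Phi(V)\ge\frac KN\,\varphi(V_{-P_2})\Big(1+\frac{r(y'|W,y,o)}{6K^3}\Big).$$
The list $V_{-P_2}$ has density $\varphi$, so $\mathbb E\ln\varphi(V_{-P_2})=\mathcal D(R,y)$. Now apply (2), using $\sqrt q/(6K^3)\ge q^{1/4}$ and $\ln(N/K)+\ln(1+1/K)\le2n^{-2}$. ■

For $0<a<1$, an *$a$-process* starts from a list of length $n$ and makes $n-1$ steps. At each step, two entries $y,y'$ and a number $o\in\{0,\frac12,1\}$ are selected in any manner. Then a draw, independent of the past and of this selection, replaces the pair by

- $(1-o)y+oy'$, with probability $a$;
- $y$ or $y'$, with probability $(1-a)/2$ each.

**Lemma 7.** Fix $a\in(0,1)$ and $M\ge1$. Let $q$ be the least prime with $q\ge n^{360/(1-a)}$, let $j=\lceil2\ln n/\ln(3/a)\rceil$, and let $L\ge2j+2$. Consider an $a$-process in $\mathbb F_q^L$ with an $M$-spread initial list. For any deterministic step $t$ and deterministic set $\mathcal T$ with $|\mathcal T|\le q^{L/2}$, the list after step $t$ meets $\mathcal T$ with probability $O(\sqrt{\ln n/n})$. The implied constant depends only on $M$.

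*Proof.* For $2\le l\le L$, take uniformly random surjective linear maps $\psi_l:\mathbb F_q^l\to\mathbb F_q^{l-1}$, independent of each other and of the process. Let $\pi_L$ be the identity and $\pi_{l-1}=\psi_l\pi_l$.

For fixed $\pi_l$, apply $\pi_l$ to all entries. Compute $\mathcal D$ after step $t$, and compute $\epsilon,\eta$ for the selection made at step $t$. Denote the averages of these numbers over $\pi_l$ by $\mathcal D_{t,l}$, $\epsilon_{t,l}$ and $\eta_{t,l}$.

Lemma 5 gives $\mathcal D_{0,l}\le M/n$. The draw is independent of the selection, so the law after a step is a mixture of the three laws treated in Lemma 6. By convexity and $\frac18(1-a)\ln q\ge45\ln n$,
$$\mathcal D_{t,l}-\mathcal D_{t-1,l}\le15\,(a\epsilon_{t,l}-3\eta_{t,l})\ln n+3n^{-2}.\tag{5}$$
Put $A_l=\sum_{t=1}^{n-1}\epsilon_{t,l}$ and $B_l=\sum_{t=1}^{n-1}\eta_{t,l}$. Summing (5) and using $\mathcal D_{n-1,l}\ge0$ yields
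$$B_l\le\frac a3A_l+\frac{M+3}n.\tag{6}$$

Surjective linear maps preserve uniform decoys. Hence the masked list at level $l-1$ can be taken to be the image under $\psi_l$ of the one at level $l$. All the conditioning variables at level $l-1$ are then functions of $\psi_l$ and of those at level $l$. Fix $\pi_l$, apply Lemma 1 to each of the two selected entries, and average over $\pi_l$. This gives
$$\epsilon_{t,l-1}\le\eta_{t,l}+q^{-1/4}.\tag{7}$$

By (6) and (7), $A_{l-1}\le\frac a3A_l+(M+4)/n$. Since $A_L\le2n$, at the level $l=L-j$ we obtain
$$A_l\le2n(a/3)^j+\frac{3(M+4)}{2n}=O(1/n).$$
Summing (5) up to step $t$ now shows that $\mathcal D_{t,l}=O(\ln n/n)$.

Finally, $|\pi_l\mathcal T|\le q^{L/2}\le q^{l-1}$. A uniform list of length at most $K+n$ meets $\pi_l\mathcal T$ with probability at most $(K+n)/q$. If the list after step $t$ meets $\mathcal T$, then its masked image meets $\pi_l\mathcal T$. By the inequalities of Pinsker and Jensen, this has probability at most $(K+n)/q+\sqrt{\mathcal D_{t,l}/2}$. ■

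*Proof of Theorem 2.* Put $a=a_{up}$, take $q$ and $j$ from Lemma 7, and set $b=\lceil(2j+2)/m\rceil$ and $L=mb$. Let $u_i=x_i-x^*\in(-1,1)^m$, and define coordinatewise
$$X_i=\lfloor q^b(u_i+1)/2\rfloor\in\{0,\dots,q^b-1\}^m.$$
Let $Y_i\in\mathbb F_q^L$ consist of the base-$q$ digits of the coordinates of $X_i$.

*The initial list is spread.* For a fixed target, any $h$ of the $u_i$ have joint Lebesgue density at most one. For the average and $h<n$, condition on the other $n-h$ initial states. The map from the $h$ remaining states to the corresponding $u_i$ is affine, with determinant $(1-h/n)^m\ge(h+1)^{-m}\ge2^{-mh}$.

Each value of $Y_i$ corresponds to a cube of volume $2^mq^{-L}$. So, for either target, any $h<n$ entries take prescribed values with probability at most $(4^mq^{-L})^h$. For $h=n$, use the bound for $n-1$ together with $q^L\le2^n$. Thus $(Y_i)$ is $8^m$-spread.

*The mergers form an $a$-process.* For a merger at distance $\xi$, choose $o=\frac12$ with probability $a(\xi)/a$, and otherwise choose $0$ or $1$ with equal probabilities. The draw of an $a$-process then reproduces the law (1). Perform the same linear operations on the vectors $Y_i$. If $x_{\rm fin}=\sum_iw_ix_i$, the final vector is $\sum_iw_iY_i$, with the dyadic weights read in $\mathbb F_q$.

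*The weights have a small denominator.* Follow the weight of one agent within its group. A merger of that group halves the weight with probability $a(\xi)$. It sets the weight to zero, or leaves it unchanged, with probability $(1-a(\xi))/2$ each.

Assign the value $((1+a)/(2a))^h$ to the weight $2^{-h}$, and the value zero to the weight zero. A merger multiplies this value in conditional expectation by $\frac12+a(\xi)/(2a)\le1$, so the value is a supermartingale. Let $v=\lceil4\ln n/(1-a)\rceil$ and $Q=2^v$. Then
$$\mathbb P(0<w_i<1/Q)\le\Big(\frac{2a}{1+a}\Big)^v\le e^{-v(1-a)/2}\le n^{-2}.$$
Except with probability $1/n$, all the $Qw_i$ are therefore nonnegative integers, with sum $Q$.

*A small error forces a small set.* Suppose that the $Qw_i$ are integers and that $e_n\le q^{-b}$. Fix one of the $m$ coordinates. The integer $S=\sum_iQw_iX_i$ satisfies $|S-Qq^b/2|\le3Q/2$, so it has at most $4Q$ possible values.

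Write $S=\sum_{h<b}S_hq^h$, where $S_h\in[0,Qq)$ is the sum of the $h$-th digits with weights $Qw_i$. Given $S,S_0,\dots,S_{h-1}$, the residue of $S_h$ modulo $q$ is determined. This leaves at most $Q$ choices for $S_h$. Hence $(S_0,\dots,S_{b-1})$ has at most $4Q^{b+1}\le(4Q^2)^b\le q^{b/2}$ possible values.

The entries of the final vector are the numbers $Q^{-1}S_h$ modulo $q$, over all $m$ coordinates. So this vector lies in a deterministic set of size at most $q^{L/2}$. By Lemma 7,
$$\mathbb P(e_n\le q^{-b})=O(\sqrt{\ln n/n}).$$
By Bertrand's postulate,
$$b\ln q\sim\frac{1440\ln^2n}{m(1-a)\ln(3/a)}.$$
Since $a\ln(1/a)\le1-a$, we have $(1-a)\ln(3/a)\ge\ln(1/a)$. The theorem follows. ■

### C. Steering of multiple agents: special cases

For the power payoffs of [3], the two bounds have the same order. They also have the same dependence on the dimension and on the payoff parameters.

**Theorem 3.** Let Assumptions 1–3 hold, and let $g(\xi)=\theta\xi^\lambda$ with $\theta,\lambda>0$.

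1) If $f=cg$ with $0<c<1$, put $\hat a=(1-c)/(1-c+2^{1-\lambda}c)$. Then
$$(1-o(1))\frac{\ln^2n}{m\ln(1/\hat a)}\le\ln\frac1{\varepsilon_n^*}\le1500\,\frac{\ln^2n}{m\ln(1/\hat a)}.$$

2) If $f(\xi)=c\,\xi^\beta g(\xi)$ with $\beta>0$ and $0<c<m^{-\beta/2}$, then
$$\varepsilon_n^*\le\exp(-n^\zeta),\qquad\zeta=\frac{\min\{1,\beta\}}{10(m+1)}.$$

*Proof.* In the first case (1) gives $a(\xi)\equiv\hat a$, and Theorems 1 and 2 apply.

In the second case $1-a(\xi)=O(\xi^\beta)$. Take $\gamma=1/10$ and $\kappa=\lfloor n^\zeta\rfloor$. Then $\kappa\sigma^\beta\to0$, so $a(\xi)^\kappa\to1$ uniformly for $\xi\le2\sqrt m\,\sigma$. Lemma 4 applies, and $\ln(1/\delta)$ is of order $n^\zeta\ln n$. ■

**Remark 1.** The second part shows that the $\ln^2n$ barrier can fail when $a_{up}=1$. The barrier is caused by defection that persists at short distances.

The proof of Lemma 7 also covers a merging rule in which neither input is ever dropped.

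**Corollary 1.** Start with $n$ independent uniform labels in $\mathbb Z/\Lambda\mathbb Z$, where $\ln\Lambda\ge3000\ln^2n$. At each step, an arbitrary adaptive rule selects two labels, and a fair coin replaces them by their sum or their difference. For any prescribed label $\tau$, the probability that $\tau$ ever appears is $O(\sqrt{\ln n/n})$.

*Proof.* Let $q$ be the least prime with $q\ge n^{720}$, let $j=\lceil2\ln n/\ln3\rceil$, and let $L=2j+2$. Then $q^L\le\Lambda$. Represent the initial labels by $X_i\in\{0,\dots,\Lambda-1\}$, and let $Y_i\in\mathbb F_q^L$ consist of the lowest $L$ base-$q$ digits of $X_i$. This list is $2$-spread. Perform the same additions and subtractions on it.

At any level, apply the first part of Lemma 6 to both outcomes, with $o$ constant. The map $(y,y')\mapsto(y+y',y-y')$ is a bijection, so
$$D(y+y'|W)+D(y-y'|W)\le D(y,y'|W).$$
By this inequality, the chain rule and (3), the mean of the two values of $\Delta$ is at least
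$$\tfrac12D(y,y'|W)\ge\tfrac14\big(D(y|W,y')+D(y'|W,y)\big)\ge\tfrac14\big(\tfrac12\ln q-1\big)\eta\ge45\eta\ln n.$$
Thus (5) holds with $1$ in place of $a$. The proof of Lemma 7 uses the merging rule only through (5), so its conclusion holds here.

Every label is the residue of an integer $S=\sum_i\omega_iX_i$ with $\omega_i\in\{0,\pm1\}$. If the label is $\tau$, then $S$ has at most $2n$ possible values. Each of the lowest $L$ signed digit sums lies in $(-nq,nq)$, and it is determined modulo $q$ by $S$ and the preceding sums. So the corresponding vector lies in a deterministic set of size at most $(2n)^{L+1}\le q^{L/2}$.

Finally, modify the rule so that, once $\tau$ appears, it is kept aside until only two labels remain. It then suffices to apply the bound after steps $n-2$ and $n-1$. ■

**Remark 2.** When $\Lambda$ is a power of two, Kuperberg's sieve produces the label $\Lambda/2$ from $\exp(O(\sqrt{\ln\Lambda}))$ labels [10, Theorem 3.1]. By Corollary 1, no choice of pairs improves the order of this exponent. The corollary concerns this sieve model only, and gives no lower bound for general quantum algorithms.

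## IV. Examples

We evaluate the results for $m=1$ and $g(\xi)=0.8\xi$, the profit used in the simulations of [3]. The figures come from the formulas above and are asymptotic in $n$.

First, let $f(\xi)=0.6\xi$. Then $\hat a=1/4$, and the protocol of Theorem 1 attains error $\exp(-0.72\ln^2n)$ with high probability. For $f(\xi)=0.5\xi$ we have $\hat a=3/8$, and the guarantee improves to $\exp(-1.01\ln^2n)$. In both cases the order $\ln^2n$ is optimal.

Second, keep either of these costs and take a fixed target, but select the pairs without looking at the states. The final weights are then independent of the initial states, and one of them is at least $1/n$. Hence $\mathbb P(e_n\le\varepsilon)\le2n\varepsilon$. Observing the states is thus necessary for superpolynomial accuracy.

Third, let $f(\xi)=0.6\xi^2$. The second part of Theorem 3 gives $\varepsilon^*_n\le\exp(-n^{1/20})$, which is eventually beyond the reach of every protocol for the two linear costs.

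## V. Conclusion

This paper studied how much control over game-based coalescence comes from choosing who meets whom. For uniform initial states and proportional power payoffs, the logarithm of the optimal accuracy was determined up to an absolute factor. The impossibility result needs only that the midpoint probability stay away from one, and its proof extends to sum-or-difference sieves. We did not optimize the factor 1500, and the exact leading constant remains open. Our protocol finds its tuples by exhaustive search, so the best constant attainable in polynomial time is also left for future work.
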